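\documentclass[11pt]{amsart}
\usepackage{fullpage,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\g}{\mathfrak g}
\newcommand{\kk}{\mathfrak k}
\newcommand{\p}{\mathfrak p}
\newcommand{\q}{\mathfrak q}
\newcommand{\z}{\mathfrak z}
\newcommand{\PD}{{\rm PD}}
\newcommand{\mlt}{{\rm mlt}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\diam}{\operatorname{diam}}
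\newcommand{\ip}[1]{\langle #1\rangle}

\title[Sample complexity of Gaussian group models]{Sample complexity of self-adjoint Gaussian group models via maximum likelihood thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the maximum likelihood threshold of a self-adjoint Gaussian group model governs how accurately its covariance can be estimated. First, we determine the number $\mlt_u$ of samples needed for an almost surely unique Maximum Likelihood Estimate (MLE), up to a factor of two and one sample. Next, we prove that if the Lie algebra of the model acts irreducibly and there are $m\geq C\,\mlt_u$ samples, then the MLE has relative error $O(\sqrt{\mlt_u/m})$ in operator norm. This rate is minimax optimal when $\mlt_u\geq 6$, and all constants are absolute. For reducible models, the logarithm of the number of irreducible types must be added to $\mlt_u$. If the center is not block scalar, we also adjust the likelihood by a character, since the MLE itself can fail. These statements follow from a sharper bound that holds in every seminorm. The proofs combine highest weight theory with a chaining inequality for quadratic Gaussian processes.
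\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
There are two ways to ask how many samples a statistical model needs. One can ask when a Maximum Likelihood Estimate (MLE) exists and is unique, or one can ask when it is close to the truth. For Gaussian models defined by a group action, Am\'endola, Kohn, Reichenbach and Seigal \cite{AKRS} turned the first question into one about stability in invariant theory. Building on this and on \cite{DKH}, Derksen and Makam \cite{DM} answered it exactly for matrix normal models: for $p\times q$ matrices, the threshold is $p/q+q/p$ up to one sample. Tensor normal models \cite{DMW} and star quivers \cite{FM} followed, each by an argument adapted to the group at hand.

The second question has also been studied model by model. Franks, Oliveira, Ramachandran and Walter \cite{FORW} proved that with $m$ samples, the matrix normal MLE has operator norm error $\sqrt{(p/q+q/p)/m}$, up to logarithmic factors in the error and in the required sample size. For tensors of format $d_1\times\dots\times d_k$ with $k$ fixed, their results require $m\prod_a d_a$ to be of order $d_{\max}^3$. He and Cheng \cite{HC} recently lowered this requirement to order $k^2d_{\max}^2$.

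The expression $p/q+q/p$ thus answers both questions for matrix normal models. In \cite{DM} it comes from the Euler form of a quiver, and in \cite{FORW} from the norm of a random matrix. Our purpose is to show that this agreement is a general law.

\subsubsection*{\bf Summary of our main results} For every self-adjoint Gaussian group model, we (1) compute the uniqueness threshold up to a factor of two and one sample, (2) show that this threshold, plus a logarithmic term that vanishes for irreducible models, controls the sample complexity in operator norm, and (3) determine the minimax error in operator norm in that range of sample sizes, up to absolute constants. The optimal rate is attained by the MLE when the center of the model is block scalar, which includes all the models mentioned above. In general it is attained by an adjusted MLE. We make no claim about accuracy between the threshold and a constant multiple of it, or about groups that are not self-adjoint. \\

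For background, the reader may consult \cite{AKRS,DM} on Gaussian group models, \cite{Knapp1} on reductive Lie groups, and \cite{Tal,Ver} on Gaussian processes.

\subsection{Gaussian group models}
We write $\|A\|$, $|A|$ and $\|A\|_1$ for the operator, Frobenius and trace norms, and $\ip{A,B}=\Tr(A^\top B)$. For a Euclidean space $U$, we denote by $\xi_U$ a standard Gaussian vector in $U$. If $U$ is a space of matrices, $P_U$ is the orthogonal projection onto it. The letters $C$ and $c$ denote positive {\em absolute} constants, which may change from line to line.

\begin{definition}
A {\em self-adjoint Gaussian group model}, or {\em group model} for short, is a set $\M=\exp(\p)\subseteq\PD_n$, where $\p\neq0$ is the space of symmetric matrices in a Lie subalgebra of $\Mat_{n,n}(\R)$ that is closed under transposition.
\end{definition}

By polar decomposition, this includes the model $\{g^\top g\ |\ g\in G\}$ of every Zariski closed self-adjoint group $G\subseteq\GL_n(\R)$. Complex models are included by identifying $\C^n$ with $\R^{2n}$.

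The data are $m$ independent samples from $N(0,\Sigma)$ with $\Sigma\in\M$, arranged as the columns of $Y\in\Mat_{n,m}$. An MLE is a concentration matrix $\Psi\in\M$ that maximizes
$$
l_Y(\Psi)=\frac m2\log\det\Psi-\frac12\Tr(\Psi YY^\top).
$$
As in \cite{DM}, $\mlt_u$ is the least sample size from which on there is almost surely a unique MLE. We measure the error of an estimate $\widehat\Psi$ by
$$
\Err(\widehat\Psi)=\log(\Sigma^{1/2}\widehat\Psi\Sigma^{1/2}),
$$
which lies in $\p$ if $\widehat\Psi\in\M$. The inequality $\|\Err(\widehat\Psi)\|\leq\varepsilon$ says that the variance of every linear statistic is estimated within a factor $e^{\varepsilon}$.

Put $\kk=[\p,\p]$. We call $\g=\kk\oplus\p$ the Lie algebra of the model. Its center $\z$ is contained in $\p$. Let $r$ be the number of non-isomorphic irreducible $\g$-modules that occur in $\R^n$. We say that the center is {\em block scalar} if it is spanned by the projections onto some mutually orthogonal subspaces. This is automatic when $r=1$, since $\z$ then consists of scalars. For $\chi\in\z$, an {\em adjusted MLE} $\widehat\Psi_\chi$ is a maximizer over $\M$ of
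$$
l_Y(\Psi)+\frac m2\ip{\chi,\log\Psi}.
$$
This multiplies the likelihood by a character of the group, in the spirit of the bias corrections of \cite{Firth}. The MLE is $\widehat\Psi_0$.

\subsection{Main results}
For $H\in\p$, the map $\ad H=[H,\cdot\,]$ is a symmetric operator on $\g$. Define
$$
\nu=\max_{0\neq H\in\p}\frac{\|\ad H\|_1}{\|H\|_1},\qquad \kappa=\max_{0\neq H\in\p}\frac{|\ad H|^2}{|H|^2}.
$$
The invariant $\nu$ was used by Benoist and Kobayashi \cite{BK} to study tempered representations. The number $\kappa$ is the largest ratio of the Killing form to the trace form on a simple ideal of $\g$, so it is easy to compute. Its reciprocal is the index used in \cite{AVE} to study generic stabilizers.

\begin{theorem}\label{thm:threshold}
For every group model, we have
$$
\nu/2\leq\mlt_u\leq\nu+1\qquad\text{and}\qquad\kappa/2\leq\nu\leq2\kappa+4.
$$
\end{theorem}

The factor two in the first statement cannot be removed. The full model $\PD_n$ has $\nu=2(n-1)$ and $\mlt_u=n$, whereas the $p\times p$ matrix normal model with $p>1$ has $\nu=2$ and $\mlt_u=3$ by \cite{DM}. Our main theorem converts the threshold into an error bound.

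\begin{theorem}\label{thm:main}
Let $\M$ be a group model, let $t\geq1$, and suppose that $m\geq C(\mlt_u+\log r+t^2)$.
\begin{enumerate}
\item If the center is block scalar, then for every $\Sigma\in\M$, with probability at least $1-5e^{-t^2}$, there is a unique MLE $\widehat\Psi$ and
$$
\|\Err(\widehat\Psi)\|\leq C\sqrt{\frac{\mlt_u+\log r+t^2}{m}}.
$$
\item For an arbitrary center, the same holds for an adjusted MLE $\widehat\Psi_\chi$, where $\chi$ depends only on $\M$ and $m$.
\item If $\mlt_u\geq6$, then for every estimator $\widehat\Psi$ there is a $\Sigma\in\M$ such that $\|\Err(\widehat\Psi)\|\geq c\sqrt{\mlt_u/m}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The model of all diagonal matrices shows that the term $\log r$ is needed. Example~\ref{ex:bias} shows that part (1) is false without a hypothesis on the center.

A threshold is an integer, so it cannot record that a single sample may be far more than enough. The next theorem does. For a seminorm $N$ on $\p$, let $w(N)=\E N(\xi_\p)$ and let $s(N)$ be the maximum of $N$ on the Frobenius unit sphere of $\p$. We also put
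$$
w=\E\|\xi_\p\|,\qquad\gamma=\E\|\xi_\g\|,\qquad s=\max_{0\ne X\in\g}\frac{\|X\|}{|X|},\qquad\beta=\max\Big\{1,\max_{\|A\|\leq1}\|P_\z A\|\Big\}.
$$
We have $w\leq\gamma$ and $s\leq\min\{1,2\gamma\}$, and $\beta=1$ if the center is block scalar.

\begin{theorem}\label{thm:sharp}
Let $\M$ be a group model, $\Sigma\in\M$, $N$ a seminorm on $\p$, and $t\geq0$.
\begin{enumerate}
\item If $m\geq C\gamma^2$, then there is a $\chi\in\z$, depending only on $\M$ and $m$, such that with probability at least $1-2e^{-t^2}-3e^{-cm/s^2}$, the estimate $\widehat\Psi_\chi$ exists, is unique, and satisfies
$$
N(\Err(\widehat\Psi_\chi))\leq C\,\frac{w(N)+t\,s(N)}{\sqrt m}.
$$
\item If $m\geq C\beta^4\gamma^2$, then the same holds for the MLE, with $\Err(\widehat\Psi_0)-b$ in place of $\Err(\widehat\Psi_\chi)$. Here $b\in\z$ depends only on $\M$ and $m$, and $\|b\|\leq C\beta w/\sqrt m$.
\item Let $\widehat\Psi$ be the estimate in (1), or the MLE if $\beta=1$. Suppose that $N$ vanishes on $\z$ and $C\gamma/\sqrt m\leq\delta\leq1/2$. Put $S=\frac1m\Sigma^{-1/2}YY^\top\Sigma^{-1/2}$. Then with probability at least $1-2e^{-t^2}-6e^{-c\delta^2m/s^2}$,
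$$
N\big(\Err(\widehat\Psi)+P_\p(S-I)\big)\leq C\delta\,\frac{w(N)+t\,s(N)}{\sqrt m}.
$$
\end{enumerate}
\end{theorem}

For a fixed model and $m\to\infty$, classical theory approximates the error by $-P_\p(S-I)$, and hence by $\sqrt{2/m}\,\xi_\p$. Parts (1) and (2) give bounds of the predicted order, uniformly over models and seminorms. Part (3) shows that modulo the center, the linear approximation itself becomes accurate as $m/\gamma^2$ grows. In operator norm, no estimator has a better rate.

\begin{theorem}\label{thm:lower}
Let $\M$ be a group model and $m\geq\gamma^2$. For every measurable $\widehat\Psi:\Mat_{n,m}\to\PD_n$, there is a $\Sigma\in\M$ such that $\|\Err(\widehat\Psi)\|\geq cw/\sqrt m$ with probability at least $1/2$.
\end{theorem}

To prove Theorem~\ref{thm:sharp}, we restrict the likelihood to an operator norm ball, move a Hessian bound around the ball by conjugation, and apply Gaussian concentration to the restricted maximizer. To our knowledge, this plan is due to He and Cheng \cite{HC} in the tensor case. For a general group it needs two further ingredients. One is a Hessian bound without logarithmic losses for an arbitrary self-adjoint Lie algebra (Proposition~\ref{prop:gram}). The other is control of the bias along a center of arbitrary dimension. The link with $\mlt_u$ then comes from a count of weights (Lemma~\ref{lem:weights}).

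\subsection{Organization}
Section~\ref{sec:prelim} collects the facts that we quote. Section~\ref{sec:thresholds} proves Theorem~\ref{thm:threshold} and compares $\mlt_u$ with $w$ and $\gamma$. Section~\ref{sec:chaining} contains the Hessian bound. The remaining theorems are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:tensor} applies them to tensor normal models and their coupled versions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Geometry of group models}
We use the following standard facts, see \cite[Chapters VI and VII]{Knapp1}. The algebra $\g$ is the orthogonal direct sum of $\z$ and simple ideals $\g_i$, each closed under transposition. Every $\g_i$ meets $\p$ nontrivially, because $\kk=[\p,\p]$. From now on, $G$ is the connected matrix group with Lie algebra $\g$. The group $K=\exp(\kk)$ is compact, $G=K\exp(\p)$, and $\M=\{g^\top g\ |\ g\in G\}$. The vectors of $\p$ fixed under conjugation by $K$ are exactly those in $\z$.

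On $\g_i$, the Killing form is a positive multiple $\kappa_i$ of the trace form. Indeed, the operator comparing the two forms is positive definite for $\ip{\cdot,\cdot}$, and its eigenspaces are ideals. Hence $\kappa=\max_i\kappa_i$, with $\kappa=0$ if $\g$ is abelian.

Any two points of $\M$ are the endpoints of a {\em geodesic} $\Psi_\tau=g^\top e^{\tau X}g$, $0\leq\tau\leq1$, with $g\in G$ and $X\in\p$. By \cite[Theorem~6.1.4]{Bhatia},
\begin{equation}\label{eq:emi}
|\log\Psi_1-\log\Psi_0|\leq|X|.
\end{equation}
With $S=YY^\top/m$, an adjusted MLE is a minimizer of
$$
F_{Y,\chi}(\Psi)=\Tr(\Psi S)-\log\det\Psi-\ip{\chi,\log\Psi}.
$$
Write $g=e^zg_0$ with $z\in\z$ and $g_0$ in the semisimple part of $G$. Then $P_\z\log(g^\top\Psi g)=P_\z\log\Psi+2z$ for all $\Psi\in\M$. So, with $h=e^{\tau X/2}g$,
\begin{equation}\label{eq:deriv}
\frac{d}{d\tau}F_{Y,\chi}(\Psi_\tau)=\frac{\ip{XhY,hY}}m-\Tr X-\ip{\chi,X},\qquad
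\frac{d^2}{d\tau^2}F_{Y,\chi}(\Psi_\tau)=\frac{|XhY|^2}m.
\end{equation}
In particular, $F_{Y,\chi}$ is convex along geodesics. The same identity shows that $F_{gY,\chi}(\Psi)-F_{Y,\chi}(g^\top\Psi g)$ does not depend on $\Psi$. Hence adjusted MLEs are $G$-equivariant, and the distribution of their error does not depend on $\Sigma$.

\subsection{Gaussian processes}
For a seminorm $a$ on a Euclidean space $U$, we use freely that $\E a(\xi_U)^2\leq C(\E a(\xi_U))^2$ and that $a(x)\leq2|x|\,\E a(\xi_U)$. We also need two theorems of Talagrand. The first is his theorem on $2$-convex bodies \cite[Section~4.1]{Tal}, combined with the dual Sudakov inequality \cite[Section~3.3]{LT}.

\begin{theorem}[Talagrand]\label{thm:partitions}
Let $B$ be the unit ball of a Euclidean space $U$ and let $a$ be any norm on $U$. There are successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of $B$ with $\#\mathcal A_j\leq2^{2^j}$ such that for every $x\in B$,
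$$
\sum_{j\geq0}2^j\big(\diam_aA_j(x)\big)^2\leq C\big(\E a(\xi_U)\big)^2.
$$
Here $A_j(x)$ is the cell of $\mathcal A_j$ containing $x$.
\end{theorem}

The second is the comparison form of the majorizing measure theorem, see \cite[Sections~8.5 and~8.6]{Ver}.

\begin{theorem}[Talagrand]\label{thm:comparison}
Let $D$ be a random vector in $\p$ with $\Prob(|\ip{u,D}|>t)\leq2e^{-t^2}$ for all unit vectors $u$ and all $t\geq 0$. Then for every seminorm $N$ and $t\geq0$, we have $N(D)\leq C(w(N)+t\,s(N))$ with probability at least $1-2e^{-t^2}$.
\end{theorem}

\begin{corollary}\label{cor:lipschitz}
Let $\Omega\subseteq\Mat_{n,m}$ have standard Gaussian measure at least $1/2$, and let $f:\Omega\to\p$ be $L$-Lipschitz for the Frobenius norms. Conditionally on $\Omega$, with probability at least $1-2e^{-t^2}$,
$$
N\big(f-\E[f\,|\,\Omega]\big)\leq CL(w(N)+t\,s(N)).
$$
\end{corollary}

\begin{proof}
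For a unit vector $u$, extend $\ip{u,f}$ to an $L$-Lipschitz function $\phi$ on $\Mat_{n,m}$. Gaussian concentration gives $\Prob(|\phi-\E\phi|>Lt\,|\,\Omega)\leq4e^{-t^2/2}$, and hence $|\E[\phi\,|\,\Omega]-\E\phi|\leq CL$. So Theorem~\ref{thm:comparison} applies to $(f-\E[f\,|\,\Omega])/(CL)$ under the conditional law.
\end{proof}

\section{Maximum likelihood thresholds}\label{sec:thresholds}

\subsection{Bounds for the threshold}
The upper bound is a dimension count of Hilbert--Mumford type.

\begin{proposition}\label{prop:upper}
If $m>\nu$, then there is almost surely a unique MLE.
\end{proposition}

\begin{proof}
Write $F=F_{Y,0}$, and suppose first that $F(e^{\tau H})\to\infty$ as $\tau\to\infty$ for every unit vector $H\in\p$. Then $\{F\leq F(I)\}$ is compact, since otherwise convexity and compactness of the unit sphere would produce a ray inside it. So the minimizers form a nonempty compact set. If there were two, then $F$ would be constant on the geodesic between them, and by analyticity on its whole extension. This contradicts compactness.

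It remains to show that the supposition fails only on a null set. Let $V_{\leq u}\subseteq\R^n$ and $\g_{\leq u}\subseteq\g$ be the sums of the eigenspaces of $H$ and $\ad H$ with eigenvalues at most $u$. If $F(e^{\tau H})$ does not tend to infinity, then $Y\in V_{\leq0}^m$ and $\Tr H\geq0$. Every $H$ is $K$-conjugate into a fixed maximal abelian subspace of $\p$, whose elements give only finitely many spaces $V_{\leq0}$. Thus it suffices to show that $K\cdot V_{\leq0}^m$ is null for each $H\neq0$ with $\Tr H\geq0$.

If it is not null, then Sard's theorem gives a $Y\in V_{\leq0}^m$ with $\kk Y+V_{\leq0}^m=\Mat_{n,m}$. For $u\geq0$ we have $\g_{\leq u}Y\subseteq V_{\leq u}^m$, so $\g/\g_{\leq u}$ surjects onto $(\R^n/V_{\leq u})^m$. Integrate the resulting inequality of dimensions over $u>0$. We find that $m$ times the sum of the positive eigenvalues of $H$ is at most the sum of the positive eigenvalues of $\ad H$. The first sum is at least $\|H\|_1/2$, and the second equals $\|\ad H\|_1/2$. This gives $m\leq\nu$, a contradiction.
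\end{proof}

The lower bound is a statistical form of the majorization principle of Herz \cite{Herz}, and is close to the temperedness criterion in \cite{BK}.

\begin{proposition}\label{prop:lower}
If there is almost surely a unique MLE for $m$ samples, then $m\geq\nu/2$.
\end{proposition}

\begin{proof}
Let $\omega$ be the unique $K$-invariant probability measure on the quotient of $G$ by a minimal parabolic subgroup. Given $Y$, write the inverse of the MLE as $hh^\top$ with $h\in G$, and draw a point from $h\omega$. This is well defined because $h$ is unique up to right multiplication by $K$. If $\Sigma=I$, the point has a $K$-invariant law, which must be $\omega$. By equivariance, it has law $g\omega$ if $\Sigma=gg^\top$.

The Hellinger affinity $\int\sqrt{dP\,dQ}$ of two laws cannot decrease when the same randomized map is applied to both. Take $g=e^{\tau H}$, where $\tau>0$ and $H\in\p$ has eigenvalues $\mu_1,\dots,\mu_n$. The two laws of $Y$ have affinity
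$$
\prod_i\cosh(\tau\mu_i)^{-m/2}\geq e^{-\tau m\|H\|_1/2}.
$$
The affinity of $\omega$ and $g\omega$ is Harish-Chandra's function $\Xi(g)$. By \cite[Proposition~7.15]{Knapp2}, $\Xi(e^{\tau H})$ is at most $e^{-\tau\|\ad H\|_1/4}$ times a polynomial in $\tau$. Letting $\tau\to\infty$ gives $\|\ad H\|_1\leq2m\|H\|_1$.
\end{proof}

\subsection{Highest weights}
Let $\q=\p\oplus i\kk$ be the space of Hermitian matrices in $\g_\C$. Choose a maximal abelian subspace $\mathfrak t\subseteq\q$ and a system of positive roots. Using the trace form, we regard the roots $\alpha$ of $\g_\C$ and the weights $\mu$ of $\C^n$ as elements of $\mathfrak t$. Counting weights with multiplicity, we have for $H\in\mathfrak t$
\begin{equation}\label{eq:frames}
\sum_\mu\ip{\mu,H}^2=|H|^2,\qquad\sum_{\alpha>0}\ip{\alpha,H}^2\leq\frac\kappa2|H|^2.
\end{equation}
Every $H\in\q$ is conjugate, under the unitary group generated by $\exp(i\q)$, to a dominant element $H^+\in\mathfrak t$.

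\begin{lemma}\label{lem:weights}
Let $\lambda$ be the highest weight of an irreducible constituent of $\C^n$, and let $R_\lambda$ be the set of positive roots that are not orthogonal to $\lambda$. Then
$$
|\lambda|^2\,\#R_\lambda\leq2\kappa+4\qquad\text{and}\qquad\sum_{\alpha>0}\ip{\lambda,\alpha}\leq\kappa+2.
$$
\end{lemma}

\begin{proof}
We may assume $\lambda\neq0$. Let $R'$ consist of the $\alpha\in R_\lambda$ with $\ip{\lambda,\alpha}\leq|\lambda|^2/2$, and let $R''=R_\lambda\setminus R'$. For $\alpha\in R'$, the vector $\lambda-\alpha$ is a weight and $\ip{\lambda-\alpha,\lambda}\geq|\lambda|^2/2$. The identity in \eqref{eq:frames} with $H=\lambda$ therefore gives $|\lambda|^2\,\#R'\leq4$. Consequently, $R'$ contributes at most $2$ to the sum.

For $\alpha\in R''$, we have $|\lambda|^2/2\leq\ip{\lambda,\alpha}\leq2\ip{\lambda,\alpha}^2/|\lambda|^2$. By the inequality in \eqref{eq:frames}, $R''$ contributes at most $\kappa$ to the sum, and $|\lambda|^2\,\#R''\leq2\kappa$.
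\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The bounds on $\mlt_u$ follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}.

Consider the Hermitian matrix $T=\sum_{\alpha>0}\alpha\in\mathfrak t$. Its largest eigenvalue is attained at a highest weight, and $-T$ is conjugate to $T$ under the Weyl group. So $\|T\|\leq\kappa+2$ by Lemma~\ref{lem:weights}. For $H\in\p$ we get
$$
\|\ad H\|_1=2\ip{T,H^+}\leq(2\kappa+4)\|H\|_1.
$$

Finally, let $H\in\p\cap\g_i$ be the coroot of a longest restricted root of $\g_i$. It belongs to an $\mathfrak{sl}_2$-triple, so its eigenvalues on $\R^n$ are integers. The eigenvalues of $\ad H$ lie in $[-2,2]$. Hence
$$
\kappa_i|H|^2=|\ad H|^2\leq2\|\ad H\|_1\leq2\nu\|H\|_1\leq2\nu|H|^2.\qedhere
$$
\end{proof}

The same count relates the threshold to norms of random matrices.

\begin{proposition}\label{prop:width}
We have $c\,(\mlt_u-5)\leq w^2\leq\gamma^2\leq C(\mlt_u+\log r)$.
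\end{proposition}

\begin{proof}
For $H\in\p$, the symmetric operator $\ad H$ exchanges $\kk$ and $\p$. Hence
$$
|\ad H|^2=2\,\E|[H,\xi_\p]|^2\leq8|H|^2\,\E\|\xi_\p\|^2\leq Cw^2|H|^2.
$$
Thus $\kappa\leq Cw^2$, and the first inequality follows from $\mlt_u\leq2\kappa+5$.

For the last inequality, put $\xi=\xi_\q$. Taking real and imaginary parts shows that $\gamma\leq2\,\E\|\xi\|$. Let $j$ index the simple ideals of $\g_\C$. Write $\xi_j$ for the components of $\xi$, and $\kappa_j$ for the ratios of the Killing form to the trace form. We claim that
\begin{equation}\label{eq:ad}
\E\|\ad\xi_j\|\leq C\sqrt{\kappa_j}.
\end{equation}
Since $\xi_j/\sqrt{\kappa_j}$ is a standard Gaussian vector for the Killing form, the claim depends only on the abstract simple Lie algebra. The five exceptional algebras are absorbed into $C$. For a classical algebra with defining representation $\C^d$, the Killing form is at least $d/3$ times the trace form of $\C^d$. A standard Gaussian vector for the latter form is an orthogonal projection of a standard Gaussian Hermitian $d\times d$ matrix, so its expected operator norm is at most $C\sqrt d$. This proves \eqref{eq:ad}.

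On a constituent with highest weight $\lambda$, the largest eigenvalue of $\xi$ is $\ip{\lambda,\xi^+}$. The center contributes a term with mean zero. Let $\lambda_j$ be the component of $\lambda$ in the $j$th ideal, and let $R_j$ be the set of roots of that ideal that lie in $R_\lambda$. By Cauchy--Schwarz,
$$
\ip{\lambda_j,\xi^+}=\frac2{\kappa_j}\sum_{\alpha\in R_j}\ip{\lambda,\alpha}\ip{\alpha,\xi^+}\leq\sqrt{\frac{2\,\#R_j}{\kappa_j}}\;|\lambda_j|\,\|\ad\xi_j\|.
$$
Summing over $j$, and using \eqref{eq:ad}, Cauchy--Schwarz and Lemma~\ref{lem:weights}, we obtain
$$
\E\ip{\lambda,\xi^+}\leq C|\lambda|\sqrt{\#R_\lambda}\leq C\sqrt{\kappa+2}.
$$
There are at most $2r$ non-isomorphic constituents in $\C^n$. Considering both $\xi$ and $-\xi$, we see that $\|\xi\|$ is the maximum of at most $4r$ functions of $\xi$, each $1$-Lipschitz with mean at most $C\sqrt{\kappa+2}$. By Gaussian concentration, $\E\|\xi\|\leq C\sqrt{\kappa+2}+\sqrt{2\log(4r)}$. It remains to recall that $\kappa\leq4\,\mlt_u$ and $\mlt_u\geq1$.
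\end{proof}

\section{The Hessian of the log-likelihood function}\label{sec:chaining}
In view of \eqref{eq:deriv}, we need to control $|XY|^2$ uniformly over $X\in\g$. The general chaos bound of \cite{KMR}, used with entropy estimates, loses a logarithm here. We use the following inequality instead. Its closest relatives are the bound of van Handel for Gaussian series with positive semidefinite coefficients \cite[Section~7]{vH} and the bound for matrices with independent entries in \cite{LvHY}. The idea of combining $2$-convexity with a locally Euclidean approximation of the metric is taken from \cite{vH}.

\subsection{A chaining inequality}

\begin{proposition}\label{prop:chaining}
Let $U$ and $W$ be Euclidean spaces and let $a$ be a norm on $U$. Let $Q:U\times U\to W$ be a symmetric bilinear map with $|Q(x,y)|\leq a(x)|y|$ for all $x,y$. Then
$$
\E\sup_{|x|\leq1}|\ip{\xi_W,Q(x,x)}|\leq C\,\E a(\xi_U).
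$$
\end{proposition}

\begin{proof}
Put $\Gamma=\E a(\xi_U)$, and take the partitions $\mathcal A_j$ of the unit ball $B$ from Theorem~\ref{thm:partitions}. The linear maps $Q_x=Q(x,\cdot)$ satisfy $\|Q_x-Q_y\|\leq a(x-y)$. For $x\in B$, symmetry gives $|Q_x|^2=\E|Q(\xi_U,x)|^2\leq C\Gamma^2$. Let $\sigma_1(x)\geq\sigma_2(x)\geq\cdots$ be the singular values of $Q_x$, continued by zeros. Define
$$
\eta_{-1}(x)=\sup_{y\in B}\|Q_y\|,\qquad\eta_j(x)=\sigma_{2^j+1}(x)+2\diam_aA_j(x)\quad(j\geq0).
$$
For every $x\in B$, we then have
\begin{equation}\label{eq:eta}
\sum_{j\geq-1}2^j\eta_j(x)^2\leq C\Gamma^2.
\end{equation}

{\bf Subspaces.} In each cell $A\in\mathcal A_j$, choose a point $x_A$. Let $U_{j,A}\subseteq U$ be spanned by the first $2^j$ right singular vectors of $Q_{x_A}$, or let it be $U$ if $2^j\geq\dim U$. Put $U_j(x)=\sum_{i\leq j}U_{i,A_i(x)}$ and $U_{-1}(x)=0$. Singular values are $1$-Lipschitz in the operator norm. So for $y$ in the closed convex hull of $A_j(x)$,
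\begin{equation}\label{eq:perp}
|Q(y,v)|\leq\eta_j(x)|v|\qquad\text{for all }v\perp U_j(x).
\end{equation}
For $j=-1$, this holds for all $y\in B$.

Let $\Pi_j^x$ be the projection onto the orthogonal complement of $U_{j-1}(x)$ in $U_j(x)$. It has rank at most $2^j$ and depends only on the cell $A_j(x)$. Let $t_j(x)$ be the smallest of the numbers $1,\frac12,\dots,2^{-j}$ that is at least $|\Pi_j^xx|$. Since $t_j(x)\leq2|\Pi_j^xx|+2^{-j}$, we have $\sum_jt_j(x)^2\leq C$.

{\bf Partitions.} We construct partitions $\mathcal B_\ell$ inductively, starting from $\mathcal B_{-1}=\{B\}$. Take the common refinement of $\mathcal B_{\ell-1}$ and $\mathcal A_\ell$. Subdivide it so that on each new cell, and for each $j\leq\ell$, the function $t_j$ is constant and the image of the cell under $\Pi_j^x$ has Euclidean diameter at most $2^{j-\ell}t_j$. By the volume bound for covering numbers, each cell has to be cut into at most
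$$
\prod_{j=0}^\ell(j+1)\big(5\cdot2^{\ell-j}\big)^{2^j}\leq e^{C2^\ell}
$$
pieces. Hence $\log\#\mathcal B_\ell\leq C2^\ell$.

{\bf Chains.} Let $z_\ell=z_\ell(x)$ be the point of least Euclidean norm in the closed convex hull of the cell of $\mathcal B_\ell$ containing $x$. Put $v_\ell=z_{\ell+1}-z_\ell$. The convex hulls are nested, so $\ip{z_\ell,v_\ell}\geq0$. Therefore $|v_\ell|^2\leq|z_{\ell+1}|^2-|z_\ell|^2$, and $\sum_\ell|v_\ell|^2\leq1$. Also $z_\ell\to x$, because $a(x-z_\ell)\leq\diam_aA_\ell(x)$.

With $y_\ell=(z_\ell+z_{\ell+1})/2$, we have
$$
D_\ell(x):=Q(z_{\ell+1},z_{\ell+1})-Q(z_\ell,z_\ell)=2Q(y_\ell,v_\ell).
$$
Split $v_\ell$ into the vectors $\Pi_j^xv_\ell$ for $j\leq\ell$ and a vector orthogonal to $U_\ell(x)$. By construction, $|\Pi_j^xv_\ell|\leq2^{j-\ell}t_j$. Thus \eqref{eq:perp} gives
$$
|D_\ell(x)|\leq2\sum_{j=0}^\ell2^{j-\ell}t_j\eta_{j-1}+2\eta_\ell|v_\ell|.
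$$
By Cauchy--Schwarz and \eqref{eq:eta},
$$
\sum_\ell2^{\ell/2}|D_\ell(x)|\leq C\sum_j2^{j/2}\eta_{j-1}t_j+2\sum_\ell2^{\ell/2}\eta_\ell|v_\ell|\leq C\Gamma.
$$

The vector $D_\ell(x)$ takes at most $e^{C2^\ell}$ values. By a union bound, there is a random variable $\Lambda$ with $\E\Lambda\leq C$ such that $|\ip{\xi_W,D_\ell(x)}|\leq\Lambda2^{\ell/2}|D_\ell(x)|$ for all $\ell$ and $x$. The vector $Q(z_0,z_0)$ takes at most $C$ values, each of norm at most $C\Gamma$. The proposition now follows from $Q(x,x)=Q(z_0,z_0)+\sum_\ell D_\ell(x)$.
\end{proof}

\subsection{The Hessian bound}
Let $Y\in\Mat_{n,m}$ be standard Gaussian, and define
$$
L(Y)=\sup_{X\in\g,\ |X|=1}|XY|,\qquad\Delta(Y)=\sup_{X\in\g,\ |X|=1}\big||XY|^2-m\big|,\qquad\Omega_\delta=\{\Delta\leq\delta m\}.
$$
The sets $\Omega_\delta$ are $K$-invariant.

\begin{proposition}\label{prop:gram}
We have $\E\Delta\leq C(\gamma\sqrt m+\gamma^2)$. If $C\gamma/\sqrt m\leq\delta\leq1/2$, then $\Prob(\Omega_\delta)\geq1-e^{-c\delta^2m/s^2}$.
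\end{proposition}

\begin{proof}
Let $Y'$ be an independent copy of $Y$. Then $(Y+Y')/\sqrt2$ and $(Y-Y')/\sqrt2$ are again independent standard Gaussians. By Jensen's inequality,
$$
\E\Delta\leq\E\sup_{|X|=1}\big||XY|^2-|XY'|^2\big|=2\,\E\sup_{|X|=1}|\ip{Y',X^\top XY}|.
$$
Fix $Y$ and put $Q(X,Z)=\frac12(X^\top Z+Z^\top X)Y$ for $X,Z\in\g$. Clearly $|X^\top ZY|\leq L\|X\||Z|$. For the other term, we write
$$
Z^\top XY=XZ^\top Y+[Z^\top,X]Y.
$$
Both $Z^\top$ and $[Z^\top,X]$ lie in $\g$, so $|Z^\top XY|\leq3L\|X\||Z|$. Hence Proposition~\ref{prop:chaining} applies with $a(X)=2L\|X\|$. It yields
$$
\E\Delta\leq C\gamma\,\E L\leq C\gamma\sqrt{m+\E\Delta},
$$
and the first claim follows.

Under the assumption on $\delta$, Markov's inequality gives $\Prob(\Omega_{\delta/2})\geq1/2$. For $|X|=1$, the function $Y\mapsto|XY|$ is $s$-Lipschitz. So every point within distance $\delta\sqrt m/(6s)$ of $\Omega_{\delta/2}$ lies in $\Omega_\delta$. The Gaussian isoperimetric inequality gives the second claim.
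\end{proof}

\section{Accuracy of maximum likelihood estimates}\label{sec:upper}
In this section, $m\geq C\gamma^2$ for a sufficiently large $C$. By equivariance, we take $\Sigma=I$. Put $\Omega=\Omega_{1/2}$. Since $s\leq2\gamma$, we may assume $\Prob(\Omega)\geq0.9$.

\subsection{The restricted estimate}
Let $\mathbb B=\{\Psi\in\M\ |\ \|\log\Psi\|\leq1\}$. This compact set contains the geodesic between any two of its points, because $v^\top\Psi_\tau v$ and $v^\top\Psi_\tau^{-1}v$ are convex in $\tau$ for every vector $v$.

\begin{lemma}\label{lem:lip}
For $\chi\in\z$ and $Y\in\Omega$, the function $F_{Y,\chi}$ has a unique minimizer $e^{H_\chi(Y)}$ on $\mathbb B$. If $\|H_\chi(Y)\|<1$, this is also its unique minimizer on $\M$. The map $H_\chi:\Omega\to\p$ is $(C/\sqrt m)$-Lipschitz.
\end{lemma}

\begin{proof}
Suppose $h\in G$ and $h^\top h\in\mathbb B$. Then $\|h\|$ and $\|h^{-1}\|$ are at most $\sqrt e$. For $X\in\p$, we have $XhY=h(h^{-1}Xh)Y$ with $h^{-1}Xh\in\g$. So on $\Omega$,
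\begin{equation}\label{eq:conj}
c\sqrt m\,|X|\leq|XhY|\leq C\sqrt m\,|X|.
\end{equation}
By \eqref{eq:deriv}, the second derivative of $F_{Y,\chi}$ along a geodesic in $\mathbb B$ is at least $c|X|^2$. Together with convexity on all of $\M$, this proves the first two statements.

Now let $Y,Y'\in\Omega$, and let $\Psi_\tau=g^\top e^{\tau X}g$ run from the minimizer for $Y$ to the minimizer for $Y'$. Put $f_1(\tau)=F_{Y,\chi}(\Psi_\tau)$ and $f_2(\tau)=F_{Y',\chi}(\Psi_\tau)$. Minimality gives $f_1'(0)\geq0\geq f_2'(1)$. With $h=e^{X/2}g$, it follows from \eqref{eq:deriv} and \eqref{eq:conj} that
$$
c|X|^2\leq f_1'(1)-f_2'(1)=\frac{\ip{Xh(Y+Y'),h(Y-Y')}}m\leq\frac{C|X||Y-Y'|}{\sqrt m}.
$$
Now apply \eqref{eq:emi}.
\end{proof}

Define the bias $b(\chi)=\E[H_\chi\,|\,\Omega]$. We have $H_\chi(kY)=kH_\chi(Y)k^{-1}$ for $k\in K$, so $b(\chi)\in\z$. A unique minimizer on a compact set depends continuously on $\chi$, so $b$ is continuous by dominated convergence. By Corollary~\ref{cor:lipschitz}, conditionally on $\Omega$ and with probability at least $1-2e^{-t^2}$,
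\begin{equation}\label{eq:fluct}
N(H_\chi-b(\chi))\leq C\,\frac{w(N)+t\,s(N)}{\sqrt m}.
\end{equation}
It remains to control the bias.

\subsection{The bias}

\begin{lemma}\label{lem:calibrate}
There is a $\chi_*\in\z$ with $b(\chi_*)=0$.
\end{lemma}

\begin{proof}
Consider the function $\phi(\chi)=-\E[\min_{\mathbb B}F_{Y,\chi}\,|\,\Omega]$ on $\z$. Since $F_{Y,\chi}$ is affine in $\chi$ and its minimizer is unique, $\phi$ is convex and differentiable with gradient $b(\chi)$. Evaluating $F_{Y,\chi}$ at $\exp(\chi/|\chi|)$ shows that $\phi(\chi)-|\chi|$ is bounded below. So $\phi$ attains a minimum, and its gradient vanishes there.
\end{proof}

\begin{lemma}\label{lem:bias}
If $m\geq C\beta^4\gamma^2$, then $\|b(0)\|\leq C\beta w/\sqrt m$ and $\|b(0)\|\leq1/2$.
\end{lemma}

\begin{proof}
Put $\varepsilon=w/\sqrt m$. We first show that for an absolute constant $C_1\geq1$,
\begin{equation}\label{eq:bias}
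\|\chi-b(\chi)\|\leq C_1\beta\big(\varepsilon+\|b(\chi)\|^2\big)\qquad\text{whenever }\|b(\chi)\|\leq1/2.
\end{equation}
Write $b=b(\chi)$. Choose a unit vector $v$ with $|v^\top(\chi-b)v|=\|\chi-b\|$, and put $z=P_\z(vv^\top)$. By duality, $\|z\|_1\leq\beta$. Also $|z|^2=v^\top zv\leq\|z\|\leq2w|z|$, so $|z|\leq2w$.

Let $D=H_\chi-b$. By \eqref{eq:fluct} and the inequalities of Markov and Chebyshev, there is a $Y\in\Omega$ for which
$$
\|D\|\leq C\varepsilon<1/2,\qquad\Tr\big((z^2)^{1/2}S\big)\leq10\beta,\qquad\big|\Tr(ze^b(S-I))\big|\leq C\varepsilon.
$$
For this $Y$, the minimizer is interior to $\mathbb B$. The derivative in the central direction $z$ vanishes there, so $\Tr(ze^be^DS)=\Tr z+\ip{\chi,z}$. Therefore
$$
\ip{z,\chi-b}=\Tr\big(ze^b(e^D-I)S\big)+\Tr\big(ze^b(S-I)\big)+\Tr\big(z(e^b-I-b)\big).
$$
The symmetric matrices $z$, $b$ and $D$ commute, and $S$ is positive semidefinite. So the three terms are at most $C\beta\varepsilon$, $C\varepsilon$ and $\beta\|b\|^2$ in absolute value. This proves \eqref{eq:bias}.

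In particular, $\|\chi_*\|\leq C_1\beta\varepsilon$. The function $x(\tau)=\|b(\tau\chi_*)\|$ is continuous on $[0,1]$, and $x(1)=0$. By \eqref{eq:bias}, it satisfies $x\leq2C_1\beta\varepsilon+C_1\beta x^2$ wherever $x\leq1/2$. Our assumption on $m$ ensures that $9C_1^2\beta^2\varepsilon<1$. Then $3C_1\beta\varepsilon<1/2$, and $x$ cannot take the value $3C_1\beta\varepsilon$. Hence $x(0)<3C_1\beta\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\chi=\chi_*$ for (1), and take $\chi=0$ and $b=b(0)$ for (2). In both cases $\|b(\chi)\|\leq1/2$. Apply \eqref{eq:fluct} to the operator norm with $t=c\sqrt m/s$, and use Proposition~\ref{prop:gram}. With probability at least $1-3e^{-cm/s^2}$, we have $Y\in\Omega$ and $\|H_\chi\|<1$. On this event, Lemma~\ref{lem:lip} shows that $\widehat\Psi_\chi$ exists, is unique, and has error $H_\chi$. Applying \eqref{eq:fluct} to $N$ proves (1) and (2).

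For (3), let $\Omega'=\{Y\in\Omega_\delta\ |\ \|H_\chi(Y)\|\leq\delta\}$. This set is $K$-invariant. By (1), (2) and Proposition~\ref{prop:gram}, its complement has probability at most $6e^{-c\delta^2m/s^2}\leq1/2$. We claim that
$$
R(Y)=H_\chi(Y)+P_\p(S-I)
$$
is $(C\delta/\sqrt m)$-Lipschitz on $\Omega'$. Since $R$ is $K$-equivariant, $\E[R\,|\,\Omega']$ lies in $\z$. So the claim and Corollary~\ref{cor:lipschitz} give (3).

Fix a unit vector $T\in\p$. For $H\in\p$ with $\|H\|\leq\delta$, put $h=e^{H/2}$ and $\phi(H,Y)=\ip{ThY,hY}/m$. The derivative of $h$ in a direction $X\in\p$ is $hX'$, where
$$
X'=\frac12\int_0^1e^{-\tau H/2}Xe^{\tau H/2}\,d\tau\in\g.
$$
Write also $Th=hT'$ with $T'\in\g$. We have $|X'-X/2|\leq C\delta|X|$, $|T'-T|\leq C\delta$ and $\|h-I\|\leq\delta$. For $Y,Y'\in\Omega_\delta$, with sample covariances $S$ and $S'$, it follows that
\begin{align*}
\partial_X\phi(H,Y)&=\tfrac2m\ip{hT'Y,hX'Y}=\ip{T,X}+O(\delta|X|),\\
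\phi(H,Y)-\phi(H,Y')&=\tfrac1m\ip{hT'(Y+Y'),h(Y-Y')}=\ip{T,S-S'}+O\big(\delta|Y-Y'|/\sqrt m\big),
\end{align*}
with absolute implied constants. By \eqref{eq:deriv}, $\phi(H_\chi(Y),Y)=\Tr T+\ip{\chi,T}$ is constant on $\Omega'$. For $Y,Y'\in\Omega'$, integrate the first estimate along the segment from $H_\chi(Y')$ to $H_\chi(Y)$, and add the second. We obtain
$$
|\ip{T,R(Y)-R(Y')}|\leq C\delta\big(|H_\chi(Y)-H_\chi(Y')|+|Y-Y'|/\sqrt m\big).
$$
The claim now follows from Lemma~\ref{lem:lip}.
\end{proof}

\begin{example}\label{ex:bias}
The MLE itself can fail when the center is not block scalar. Let $n=k+1$, and let $\p$ consist of the matrices ${\rm diag}(\theta_1,\dots,\theta_k,u)$ with $u=k^{-1/2}\sum_i\theta_i$. Then $\mlt_u=1$ and $r\leq k+1$. Take $\Sigma=I$. The likelihood equations are $e^{\theta_i}S_{ii}=1-k^{-1/2}(e^uS_{nn}-1)$, so
$$
u=-k^{-1/2}\sum_{i=1}^k\log S_{ii}+k^{1/2}\log\big(1-k^{-1/2}(e^uS_{nn}-1)\big).
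$$
The first term on the right has mean at least $\sqrt k/m$ and bounded variance. As $k\to\infty$, the second stays bounded as long as $u$ and $S_{nn}$ do. So if $m=o(\sqrt k)$, the error of the MLE tends to infinity in probability. In contrast, the adjusted MLE is consistent in operator norm as soon as $m/\log k\to\infty$.
\end{example}

\section{Minimax lower bounds}\label{sec:lower}
We adapt the integration by parts behind the van Trees inequality \cite{GL} to the operator norm.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $H=\xi_\p/\sqrt m$, and then draw $Y$ with $\Sigma=e^{-H}$. The matrix $Z=e^{H/2}Y$ is standard Gaussian and independent of $H$. The gradient in $H$ of the logarithm of the joint density of $(H,Y)$ is
$$
\zeta=-mH-\tfrac12J_HP_\p(ZZ^\top-mI),\qquad\text{where}\quad J_HX=\int_{-1/2}^{1/2}e^{\tau H}Xe^{-\tau H}\,d\tau.
$$
The operator $J_H$ preserves $\p$, is symmetric, and satisfies $|J_HX|\leq e^{\|H\|}|X|$.

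Let $Z'$ be an independent copy of $Z$. As in Proposition~\ref{prop:gram},
$$
\E\|J_HP_\p(ZZ^\top-mI)\|\leq2\,\E\|J_HP_\p(Z'Z^\top)\|.
$$
Given $H$ and $Z$, the vector $J_HP_\p(Z'Z^\top)$ is a centered Gaussian in $\p$ whose covariance is at most $e^{2\|H\|}L(Z)^2$ times the identity. Its expected operator norm is thus at most $e^{\|H\|}L(Z)w$. Since $m\geq\gamma^2$, we have $\E L\leq C\sqrt m$ by Proposition~\ref{prop:gram}, and $\E e^{\|H\|}\leq C$ by Gaussian concentration. Hence $\E\|\zeta\|\leq C_2w\sqrt m$ for an absolute constant $C_2$.

For a symmetric matrix $A$ and $\eta>0$, put $f_\eta(A)=\E\|A+\eta\xi_\p\|$. This function is convex, and it is smooth in the directions of $\p$ with bounded first and second derivatives. Let $\nabla_\p$ and $\Delta_\p$ be the gradient and Laplacian in these directions. Then $|\ip{\nabla_\p f_\eta,X}|\leq\|X\|$ for $X\in\p$, and $\Delta_\p f_\eta\geq0$. By the heat equation and convexity in $\eta$,
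$$
\Delta_\p f_\eta(A)=\frac{\partial_\eta f_\eta(A)}\eta\geq\frac{f_\eta(A)-\|A\|}{\eta^2}\geq\frac{\eta w-2\|A\|}{\eta^2}.
$$
Take $A=H-\log\widehat\Psi(Y)$. Integrating by parts in $H$ for fixed $Y$, we get
$$
\frac w{2\eta}\,\Prob\big(\|A\|\leq\eta w/4\big)\leq\E\,\Delta_\p f_\eta(A)=-\E\ip{\nabla_\p f_\eta(A),\zeta}\leq C_2w\sqrt m.
$$
For $\eta=1/(4C_2\sqrt m)$, the probability on the left is at most $1/2$. The same then holds for some fixed value of $H$. Finally, $\|A\|\leq\|\Err(\widehat\Psi)\|$ because the matrix logarithm is operator monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:width}, the assumption on $m$ implies $m\geq C\gamma^2$. Since $s\leq1$, it also implies $cm/s^2\geq t^2$. Parts (1) and (2) follow from parts (2) and (1) of Theorem~\ref{thm:sharp}, applied to the operator norm, together with $w^2\leq C(\mlt_u+\log r)$. If $\mlt_u\geq6$, then Proposition~\ref{prop:width} gives $w^2\geq c\,\mlt_u$, so part (3) follows from Theorem~\ref{thm:lower}.
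\end{proof}

\section{Tensor normal models}\label{sec:tensor}
The tensor normal model consists of the matrices $\Sigma=\theta\,\Sigma_1\otimes\dots\otimes\Sigma_k$, where $\theta>0$, $\Sigma_a\in\PD_{d_a}$ and $d_a\geq2$. We normalize the factors $\Sigma_a$, and the factors $\widehat\Psi_a$ of the MLE, to have determinant one. The next corollary overlaps with \cite{FORW,HC}. We record it because it gives each factor, however small, the rate that it would have if all the other factors were known.

\begin{corollary}
Let $n=\prod_ad_a$ and $d=\sum_ad_a$, and suppose that $mn\geq Cd^2$. For each $a$ and $t\geq0$, with probability at least $1-2e^{-t^2}-3e^{-cmn/d}$, there is a unique MLE and
$$
\big\|\log(\Sigma_a^{1/2}\widehat\Psi_a\Sigma_a^{1/2})\big\|\leq C\sqrt{\frac{d_a(d_a+t^2)}{mn}}.
$$
\end{corollary}

\begin{proof}
Here $\g=\R I\oplus\bigoplus_a\mathfrak{sl}_{d_a}$, and the embedding of the $a$th summand multiplies squared Frobenius norms by $n/d_a$. Hence $\gamma\leq Cd/\sqrt n$, $s^2\leq2d/n$ and $\beta=1$. Let $N(H)$ be the operator norm of the component of $H$ in $\mathfrak{sl}_{d_a}$. This seminorm vanishes on $\z$, and it satisfies $w(N)\leq Cd_a/\sqrt n$ and $s(N)\leq\sqrt{d_a/n}$. Now apply Theorem~\ref{thm:sharp}(2).
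\end{proof}

The general theory also applies when several tensors share their factors. Let $e_1,\dots,e_q$ be nonempty subsets covering $\{1,\dots,k\}$, with repetitions allowed. In the {\em coupled tensor normal model}, one sample consists of $q$ independent Gaussian tensors. The $i$th has covariance $\theta_i\bigotimes_{a\in e_i}\Sigma_a$, with its own unknown scale $\theta_i>0$. Special cases are the model of proportional covariance matrices in \cite{DM} and the star quiver models in \cite{FM}. Put
$$
n_a=\sum_{i\,:\,a\in e_i}\ \prod_{a'\in e_i\setminus\{a\}}d_{a'},\qquad\varrho=\max_a\frac{d_a}{n_a}.
$$
Thus $n_a$ counts the fibers in direction $a$ that one sample contains.

\begin{corollary}
A coupled tensor normal model satisfies $\varrho/2\leq\mlt_u\leq4\varrho+5$. If $m\geq C(\varrho+\log(2q))$, then for each $a$ and $t\geq0$, with probability at least $1-2e^{-t^2}-3e^{-cm}$, there is a unique MLE and
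$$
\big\|\log(\Sigma_a^{1/2}\widehat\Psi_a\Sigma_a^{1/2})\big\|\leq C\sqrt{\frac{d_a+t^2}{mn_a}}.
$$
The constants do not depend on the orders of the tensors or on the way in which factors are shared.
\end{corollary}

\begin{proof}
The center is spanned by the projections onto the $q$ tensors, so $\beta=1$. We also have $r\leq q$. On $\mathfrak{sl}_{d_a}$, the Killing form and the trace form of the model are respectively $2d_a$ and $n_a$ times the usual trace form. Hence $\kappa=2\varrho$, and Theorem~\ref{thm:threshold} gives the bounds on $\mlt_u$. Proposition~\ref{prop:width} then gives $\gamma^2\leq C(\varrho+\log(2q))$. The operator norm $N$ of the component in $\mathfrak{sl}_{d_a}$ vanishes on $\z$, and it satisfies $w(N)\leq C\sqrt{d_a/n_a}$ and $s(N)\leq1/\sqrt{n_a}$. Theorem~\ref{thm:sharp}(2) finishes the proof.
\end{proof}

\end{document}
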